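# A short proof of the pivot clique pruning theorem for optimal triangulation of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian network, Optimal triangulation, Elimination order, Pivot clique pruning

## Abstract

A triangulation of a Bayesian network with minimum total table size can be found by searching over elimination orders, provided that every variable has at least two states. For this search, Li and Ueno introduced the pivot clique pruning theorem: when the remaining graph is incomplete, the branches belonging to any one of its cliques can be discarded. Their proof follows chains of adjacent vertices through nested cases. The classical alternative rests on Dirac's theorem about triangulated graphs. We give a self-contained proof by one short induction, in which the neighborhood of the eliminated vertex becomes the next pivot. It uses no structure theory of triangulated graphs, and it allows the pivot to be any complete proper subset of the remaining vertices. It also covers a case that the published proof omits. We show by example that the assumption of at least two states, which Li and Ueno leave implicit, cannot be dropped.

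## 1. Introduction

A Bayesian network describes a joint probability distribution by means of a directed acyclic graph [1]. The junction tree algorithm [2] performs exact inference on such a network after triangulating an associated undirected graph. Its cost is governed by the total table size of the triangulation, and minimizing this quantity is NP-hard [3]. An exact solution can still be worth computing, since one triangulation serves many queries.

Ottosen and Vomlel [4] solved the problem by depth-first search over the $n!$ elimination orders of the $n$ variables. Li and Ueno [5] reduced this search space with their main theorem, the pivot clique pruning theorem [5, Theorem 3]. At a search node whose remaining graph is incomplete, one may choose any clique of that graph and branch only on the vertices outside it. Here, and in all our results on total table size, each variable is assumed to have at least two states.

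The available arguments are more involved than the rule itself. First, the proof in [5] moves a vertex across a whole chain of other vertices, and it needs nested cases and auxiliary orders to prepare this move. Second, a proof from the theory of triangulated graphs is brief only if Dirac's theorem [6] and several facts about perfect elimination orders are taken for granted.

This paper gives a direct proof based on two observations.

1. The theorem is easier to prove when the pivot may be any complete proper subset of the remaining vertices, maximal or not.
2. Eliminating a vertex of the pivot makes its neighborhood complete, and this neighborhood contains the rest of the pivot. Unless it contains all the remaining vertices, it can serve as the pivot in an induction.

The closest earlier work is [5], from which we take the idea of moving one vertex forward in the order. Related rules are known for treewidth. Bodlaender et al. [7] eliminate a fixed clique last. Gogate and Dechter [8, Lemma 5.3], appealing to Dirac's theorem, branch only on nonneighbors of the last eliminated vertex when there are any. Their rule is the treewidth counterpart of the way we apply the induction hypothesis. The induction also resembles the folklore proof that a nontrivial tree has two leaves, in which one leaf is deleted and another is found away from its neighbor.

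Our two elementary lemmas are known, and we prove them for completeness. The monotonicity of total table size is used in [4], and our calculation for it follows that of Bartels and Bilmes for triangulated graphs [9, Lemma 12]. The exchange of nonadjacent vertices is standard in searches over elimination orders [5,10]. Our contribution is the induction that derives the theorem from these two facts alone.

Section 2 recalls the role of triangulation in inference, and Section 3 defines the search space. Section 4 states the theorem and reviews the earlier arguments. Section 5 gives the new proof, Section 6 compares the proofs, and Section 7 concludes.

## 2. Background

The moral graph of a Bayesian network is formed by joining every two parents of a common child and ignoring the directions of the arcs. The junction tree algorithm adds edges to this graph until it is *triangulated*, meaning that every cycle of length at least four has a chord. It then stores a table for each maximal complete set of variables, with one entry for each joint state. The total table size counts these entries.

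No special property of moral graphs is needed below, so we work with an arbitrary finite simple graph.

## 3. The triangulation problem

### 3.1. Notation and definitions

Let $G=(V,E)$ be a graph. We write $\mathcal N(v,G)$ for the set of neighbors of $v$ and $G[W]$ for the subgraph induced by $W$. A vertex set is *complete* if every two of its members are adjacent; in particular, the empty set is complete. As in [5], a *clique* is a maximal complete set, and $\mathcal C(G)$ is the set of cliques. For graphs on the same vertex set, $H\subseteq H'$ means that every edge of $H$ is an edge of $H'$.

Each vertex $v$ has a finite state space $sp(v)$. The *table size* of a vertex set $C$ and the *total table size* of a graph $H$ are

$$ts(C)=\prod_{v\in C}|sp(v)|,\qquad tts(H)=\sum_{C\in\mathcal C(H)}ts(C).$$

A *partial elimination order* $\tau$ is a sequence of distinct vertices, and $R^\tau$ is the set of vertices not in $\tau$. If $R^\tau$ is empty, then $\tau$ is an *elimination order*. We write concatenation by juxtaposition, and $\sigma-w$ is the sequence $\sigma$ with $w$ deleted.

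The *partially triangulated graph* $H^\tau$, on the vertex set $V$, and the *remaining graph* $G^\tau=H^\tau[R^\tau]$ are defined recursively. For the empty sequence, $H^\tau=G$. For $v\in R^\tau$, the graph $H^{\tau v}$ is obtained from $H^\tau$ by adding the edges needed to make $\mathcal N(v,G^\tau)$ complete. This step is the *elimination* of $v$. Thus the eliminations that follow $\tau$ keep every edge of $H^\tau$ and add edges only inside $R^\tau$.

### 3.2. Search space

The nodes of the search tree are the partial elimination orders. The root is the empty sequence, and the children of $\tau$ are the sequences $\tau v$ with $v\in R^\tau$. The leaves below $\tau$ are therefore the orders $\tau\sigma$, where $\sigma$ is an ordering of $R^\tau$.

The search seeks a leaf $\pi$ that minimizes $tts(H^\pi)$. Every graph $H^\pi$ is triangulated [11], although our proof does not use this fact.

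## 4. The pivot clique pruning theorem

### 4.1. Statement

**Theorem 1** (Li and Ueno [5, Theorem 3]). *Suppose that every variable has at least two states. Let $\tau$ be a node such that $G^\tau$ is incomplete, and let $K$ be any clique of $G^\tau$. For every leaf $\pi$ below $\tau$, there are a vertex $w\in R^\tau\setminus K$ and a leaf $\pi'$ below $\tau w$ such that*

$$tts(H^{\pi'})\le tts(H^\pi).$$

*Hence all children $\tau v$ with $v\in K$ can be pruned together with their descendants.*

The assumption on the states is not written out in [5], but it is needed for the monotonicity of $tts$ used there. The theorem itself fails without it.

**Example 1.** Let $G$ be the path $a-b-c$, with $|sp(a)|=1$ and $|sp(b)|=|sp(c)|=2$, and take $K=\{a,b\}$ at the root. An order starting with $c$ adds no edge and has total table size $2+4=6$. An order starting with $b$ produces a triangle of total table size $4$. Pruning would therefore remove every optimal leaf.

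### 4.2. Previous arguments

Li and Ueno first show that a vertex can be moved across a chain of consecutively adjacent vertices if it is not adjacent to the last of them when that one is eliminated [5, Lemma 1]. They then distinguish whether the given order contains such a break in adjacency [5, Lemma 2]. If it does not, they locate the last incomplete remaining graph and create a break by constructing an auxiliary order in each of two subcases.

Their Lemma 2 asserts that, when the remaining graph is incomplete, the next vertex of the order has a nonneighbor in it. This fails, for example, when the next vertex is the middle of a three-vertex path. Their proof of the theorem uses that nonneighbor, so it omits the case in which the next vertex is adjacent to all the other remaining vertices. Case 1 of our proof covers it.

A second argument can be assembled from classical results. Let $H=H^\pi[R^\tau]$, and call a vertex *simplicial* if its neighborhood is complete.

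1. The graph $H$ is triangulated [11].
2. A triangulated graph is complete or has two nonadjacent simplicial vertices [6]. Hence $H$ has a simplicial vertex $w\notin K$.
3. Any simplicial vertex of a triangulated graph starts a *perfect* elimination order, that is, one that adds no edge [11].
4. Eliminating a spanning subgraph of $H$ along a perfect elimination order of $H$ adds only edges of $H$ (see [9, Lemma 14]).

Applying step 4 to $G^\tau$ and using the monotonicity of $tts$ gives Theorem 1. Most of the work lies in step 2. Its usual proof shows that minimal separators of a triangulated graph are complete, and then applies induction on both sides of a separator.

## 5. New proof

### 5.1. Two elementary lemmas

**Lemma 1.** *Suppose that every variable has at least two states. If $H\subseteq H'$, then $tts(H)\le tts(H')$.*

**Proof.** It suffices to consider the addition of one edge $(u,v)$. Assign each clique $D$ of $H$ to a clique $C$ of $H'$ that contains it.

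If $C$ does not contain both $u$ and $v$, then $C$ is complete in $H$, so $D=C$ by maximality. Otherwise, $C\setminus\{u\}$ and $C\setminus\{v\}$ are complete in $H$. Since $D$ omits $u$ or $v$, it lies in one of these two sets and hence equals it. Each of the two has table size at most $ts(C)/2$.

In both cases, the table sizes of the cliques assigned to $C$ sum to at most $ts(C)$. Summing over $C$ proves the lemma. □

**Lemma 2.** *If $v$ and $w$ are distinct nonadjacent vertices of $G^\tau$, then $H^{\tau vw\rho}=H^{\tau wv\rho}$ for every ordering $\rho$ of the other remaining vertices.*

**Proof.** Eliminating either vertex leaves the neighborhood of the other unchanged. Thus $\tau vw$ and $\tau wv$ make the same two sets complete and leave the same vertices. All later steps then coincide. □

### 5.2. Pivot clique pruning

We first illustrate the induction.

**Example 2.** Let $G$ be the path $a-b-c-d$, with pivot $\{a,b\}$ and order $\langle b,c,a,d\rangle$. Eliminating $b$ leaves the path $a-c-d$, and we take the neighborhood $\{a,c\}$ of $b$ as the new pivot. The next vertex, $c$, makes $\{a,c,d\}$ complete, so no continuation could add more edges. We may therefore move $d$, which is outside the new pivot, in front of $c$. Since $d$ is not adjacent to $b$, it can also pass $b$. The resulting order $\langle d,b,c,a\rangle$ starts outside the original pivot.

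The following theorem concerns only graphs, so it needs no assumption on the states.

**Theorem 2.** *Let $\tau$ be a node, and let $K\subsetneq R^\tau$ be complete in $G^\tau$. For every ordering $\sigma$ of $R^\tau$, there is a vertex $w\in R^\tau\setminus K$ such that*

$$H^{\tau w(\sigma-w)}\subseteq H^{\tau\sigma}.$$

**Proof.** We use induction on $|R^\tau|$. Write $\sigma=v\rho$. If $v\notin K$, take $w=v$; this includes the base case $|R^\tau|=1$, in which $K$ is empty. So assume that $v\in K$, and put $N=\mathcal N(v,G^\tau)$. Then $K\subseteq N\cup\{v\}$, and $N$ is complete in $G^{\tau v}$.

*Case 1: $N=R^{\tau v}$.* Then $H^{\tau\sigma}$ contains $H^\tau$ and all possible edges inside $R^\tau$. It therefore contains the graph of every leaf below $\tau$, and any $w\in R^\tau\setminus K$ will do.

*Case 2: $N\subsetneq R^{\tau v}$.* Apply the induction hypothesis to the node $\tau v$, the complete set $N$ and the ordering $\rho$. It gives a vertex $w\in R^{\tau v}\setminus N$ with $H^{\tau vw(\rho-w)}\subseteq H^{\tau v\rho}$. This vertex is outside $K$ and is not adjacent to $v$ in $G^\tau$. By Lemma 2,

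$$H^{\tau w(\sigma-w)}=H^{\tau wv(\rho-w)}=H^{\tau vw(\rho-w)}\subseteq H^{\tau v\rho}=H^{\tau\sigma}.\qquad\square$$

**Proof of Theorem 1.** Since $G^\tau$ is incomplete, its clique $K$ is a proper subset of $R^\tau$. Write $\pi=\tau\sigma$, and apply Theorem 2 and then Lemma 1. □

### 5.3. Pruning at every node

Li and Ueno apply the rule throughout the search tree. We finish by justifying this use and recovering their bound on the size of the search.

**Corollary 1.** *At each non-leaf node $\tau$, choose any set $K_\tau\subsetneq R^\tau$ that is complete in $G^\tau$, and prune the children $\tau v$ with $v\in K_\tau$. For every elimination order $\pi$, some surviving leaf $\pi'$ satisfies $H^{\pi'}\subseteq H^\pi$. If every variable has at least two states, then a leaf of minimum total table size survives.*

**Proof.** Start with $\pi$. For $i=0,\dots,|V|-1$ in turn, apply Theorem 2 to the current order, with $\tau$ its first $i$ vertices and $K=K_\tau$. This keeps $\tau$, places a vertex outside $K_\tau$ next, and replaces the graph of the order by a subgraph. The final order survives at every level. The last assertion follows from Lemma 1. □

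The search can stop whenever the remaining graph is complete or edgeless, since no later elimination adds an edge. At any other node, a largest clique is an admissible pivot with at least two vertices, so a node with $r$ remaining vertices keeps at most $r-2$ children. Every node with $r=2$ is a stopping node. For $n=|V|\ge2$, the search therefore reaches at most $(n-2)!$ stopping nodes, which is the bound of [5].

## 6. Comparison of the proofs

Table 1 lists what each argument must establish when written out in full. All three also use the monotonicity of total table size.

**Table 1.** Ingredients of the three arguments.

| Argument | Main step | Supporting steps |
|---|---|---|
| Li and Ueno [5] | Nested cases on the whole order, with two auxiliary orders | Propagation of adjacency along a chain; moving a vertex across the chain; the omitted case of Section 4.2 |
| Classical | Dirac's theorem, by induction across a separator | Minimal separators are complete; elimination gives triangulated graphs; perfect orders exist; added edges stay in the supergraph |
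| Section 5 | One induction on the remaining vertices | Two consecutive nonadjacent vertices commute |

When unrolled, our induction performs exchanges of the same kind as those in [5]. The saving comes from the stronger induction hypothesis. It supplies a vertex that is already known to be nonadjacent to $v$, so no chain has to be identified and no adjacency has to be traced along it.

Unlike the classical argument, the proof involves no cycles, separators or simplicial vertices. In fact, it yields Dirac's conclusion for any incomplete graph $G$ that has a perfect elimination order. Let $v$ be the first vertex of that order, and apply Theorem 2 at the root with $K=\mathcal N(v,G)\cup\{v\}$. The resulting vertex $w$ also starts a perfect order, so $v$ and $w$ are nonadjacent simplicial vertices.

## 7. Conclusions

We have proved the pivot clique pruning theorem directly from the definition of elimination, under the necessary assumption that every variable has at least two states. The proof passes from a pivot to the neighborhood of one of its vertices, applies induction, and exchanges two consecutive vertices.

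Total table size enters only through Lemma 1. The same proof therefore justifies the rule for every objective that cannot decrease when edges are added, including the largest clique size, the largest table size and the number of added edges.
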